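# Counting the Gauss–Newton Points of Random Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent on the residual of the normal map leads to Gauss–Newton points, which need not solve the underlying complementarity problem. We count these points. If the data of a linear complementarity problem of order $n$ have a density invariant under sign changes of rows and columns, then the mean number of Gauss–Newton points is exactly $(5/4)^n$, while the mean number of solutions is one. For independent standard Gaussian data we prove that exponential growth is also typical. With probability tending to one there are $e^{\Theta(n)}$ Gauss–Newton points, and each is a strict local minimizer with nonzero residual that lies in exponentially many cells of the normal manifold. For Gaussian problems over any polyhedral cone, we express the mean number in terms of angles.

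## 1 Introduction

Let $f(z)=Mz+q$, where $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The solutions of the linear complementarity problem

$$z\ge 0,\qquad f(z)\ge 0,\qquad \langle z,f(z)\rangle=0 \tag{LCP}$$

correspond to the zeros of Robinson's normal map [13],

$$f_+(x)=f(x_+)+x-x_+ .$$

Ferris and Ralph [7] proposed minimizing $\theta=\frac12\|f_+\|^2$. Their methods are designed to accumulate at *Gauss–Newton points*, where every directional derivative of $\theta$ is nonnegative. A point with $k$ zero components lies in $2^k$ orthants, the cells of the normal manifold, and they showed that two of these suffice to recognize a Gauss–Newton point. They also gave regularity conditions under which such a point is a solution.

We ask how many Gauss–Newton points there are when no regularity is imposed, and how large $k$ is at these points. Solutions of a generic problem have $k=0$, so one might regard the two-cell test as a safeguard against rare degeneracy. For Gaussian data the opposite is true. Our findings are as follows.

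(i) Changing the signs of the rows and columns of a generic (LCP) produces $4^n$ problems. Together they have exactly $5^n$ Gauss–Newton points, of which $\binom nk4^{n-k}$ have $k$ zero components. For nonlinear $f$ in general position these numbers are lower bounds, provided certain restricted least-squares problems have critical points.

(ii) For Gaussian data and any polyhedral cone, the mean number of Gauss–Newton points is a sum of products of four angles. For a pointed three-dimensional cone with $p$ facets it is $p/8+O(1)$, although the mean number of solutions is one.

(iii) A Gaussian (LCP) has at least $e^{cn}$ Gauss–Newton points with probability tending to one, where $c>0$ is an absolute constant. Every one of them has a number of zero components proportional to $n$.

Statement (iii) is the main result. It does not follow from (i), because a mean can come entirely from rare instances. Indeed, a Gaussian problem has one solution on average but is solvable with exponentially small probability (Lemma 3.1). We prove (iii) by a randomized algorithm whose limit is an exact Gauss–Newton point that remembers linearly many initial coin tosses. We do not determine the typical exponential rate.

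Section 2 computes the means (Theorems 2.2 and 2.4). Section 3 gives estimates that hold on all cells at once. Section 4 describes the algorithm, proves the main result (Theorem 4.1), and ends with examples.

Sign-invariant models were used by Adler and Megiddo [2] and Todd [17] to analyze pivoting methods. Counting by sign changes goes back at least to Wendel [18], and the fact that the mean number of solutions is one is folklore. Recently Xiao, Zhang and Zhong [19] gave conditions under which stationary points of the same least-squares problem have zero residual. We know of no earlier count of Gauss–Newton points.

Local minima have been counted in spin glasses, in the mean [1, 10] and, in some symmetric models, by second moments [12, 15]. Typical numbers of equilibria of random Lotka–Volterra systems have been computed by the nonrigorous replica method [14]. Our lower bound uses no second moment. It borrows the exponential and Gaussian mechanisms of differential privacy [6, 11], and the principle that private procedures cannot overfit [5]. Repair on successively finer scales is an idea found in the work of Kim and Roche [9] on the perceptron.

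We write $[n]=\{1,\dots,n\}$ and $a_-=(-a)_+$. The Euclidean and operator norms are both denoted by $\|\cdot\|$, and subscripts by index sets denote subvectors and submatrices. The number of Gauss–Newton points is $N$, and $N_k$ counts those with exactly $k$ zero components. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line.

## 2 The Mean Number of Gauss–Newton Points

### 2.1 Complementarity problems

Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$, and put $r=f_+(x)$ and $\mu=\nabla f(x_+)^Tr$. By [7, Proposition 2.3], $x$ is a Gauss–Newton point if and only if

$$\mu_i=0\ \text{ if }x_i>0,\qquad r_i=0\ \text{ if }x_i<0,\qquad \mu_i\ge0\ge r_i\ \text{ if }x_i=0. \tag{1}$$

For $\mathcal P\subseteq\mathcal L\subseteq[n]$, let $\phi_{\mathcal L}=\frac12\|f_{\mathcal L}\|^2$. A *candidate* for $(\mathcal P,\mathcal L)$ is a critical point $u$ of the restriction of $\phi_{\mathcal L}$ to the vectors supported in $\mathcal P$. For $\mathcal P=\emptyset$ the candidate is $u=0$.

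**Definition 2.1** *The function $f$ is in* general position *if, for every $(\mathcal P,\mathcal L)$ and each of its candidates $u$, the following numbers are nonzero:*

$$u_i\ \ (i\in\mathcal P),\qquad f_i(u)\ \ (i\notin\mathcal P),\qquad \partial_i\phi_{\mathcal L}(u)\ \ (i\in\mathcal L\setminus\mathcal P).$$

For diagonal matrices $D$ and $E$ with diagonal entries $\pm1$, let $f^{D,E}(z)=Df(Ez)$.

**Theorem 2.2** *Suppose $f$ is in general position and every $(\mathcal P,\mathcal L)$ has a candidate. Then*

$$\sum_{D,E}N_k(f^{D,E})\ \ge\ \binom nk4^{n-k},\qquad \sum_{D,E}N(f^{D,E})\ \ge\ 5^n .$$

*For $f(z)=Mz+q$, the hypotheses hold and both bounds are equalities for all $(M,q)$ outside a proper algebraic set.*

**Proof** Fix $(\mathcal P,\mathcal L)$ with $|\mathcal L\setminus\mathcal P|=k$. Consider points $x$ with $\mathcal P=\{i:x_i>0\}$ and $\mathcal L=\{i:x_i\ge0\}$, and put $u=Ex_+$. By (1), the Gauss–Newton points of $f^{D,E}$ with this pattern correspond bijectively to the candidates $u$ satisfying

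$$E_{ii}u_i>0\ \ (i\in\mathcal P),\qquad D_{ii}f_i(u)>0\ \ (i\notin\mathcal L),$$
$$D_{ii}f_i(u)\le0,\quad E_{ii}\,\partial_i\phi_{\mathcal L}(u)\ge0\ \ (i\in\mathcal L\setminus\mathcal P).$$

These conditions prescribe $n+k$ of the $2n$ signs. Each candidate is therefore counted $2^{n-k}$ times. There are $\binom nk2^{n-k}$ choices of $(\mathcal P,\mathcal L)$, which gives the inequalities.

If $f$ is affine and $M_{\mathcal L\mathcal P}$ has full column rank, the candidate is unique. The numbers in Definition 2.1 are then rational functions of $(M,q)$. None vanishes identically, as one sees by taking the columns of $M$ in $\mathcal P$ from the identity matrix and setting all other entries of $M$ and $q$ to one. □

**Corollary 2.3** *Suppose $(M,q)$ has a density invariant under all the maps $(M,q)\mapsto(DME,Dq)$. Then*

$$\mathbb E N_k=\binom nk4^{-k},\qquad \mathbb EN=(5/4)^n .$$

*Almost surely, every Gauss–Newton point is a strict local minimizer of $\theta$, and those with $k=0$ are exactly the zeros of $f_+$. The probability that some Gauss–Newton point has $k\ge n/2$ is at most $4/(3\sqrt n)$.*

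**Proof** The means follow by averaging over $D$ and $E$. For affine $f$ the function $\theta$ is convex on each orthant, so its Gauss–Newton points are exactly its local minimizers. Being finite in number, they are strict.

In general position, $r_i\ne0$ whenever $x_i=0$ at a Gauss–Newton point. If $k=0$, then $r=0$ because $M_{\mathcal P\mathcal P}$ is nonsingular. Finally,

$$\sum_{k\ge n/2}\binom nk4^{-k}\le\frac43\binom n{\lfloor n/2\rfloor}2^{-n}\le\frac4{3\sqrt n}. \qquad\square$$

### 2.2 Polyhedral cones

Let $\Omega$ be a polyhedral cone with projection $\pi_\Omega$, and replace $f_+$ by

$$f_\Omega(x)=f(\pi_\Omega(x))+x-\pi_\Omega(x).$$

As noted after [7, Proposition 2.3], $x$ is a Gauss–Newton point if and only if $-r\in K$ and $-M^Tr\in K^\circ$. Here $r=f_\Omega(x)$, $K$ is the critical cone at $x$, and $K^\circ$ is its polar.

Write $\angle(K)$ for the standard Gaussian measure of a cone within its linear span, and $N_\Omega(G)$ for the normal cone at a face $G$; see [3].

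**Theorem 2.4** *If $M$ and $q$ have independent standard Gaussian entries, then the mean number of Gauss–Newton points of $f_\Omega$ is*

$$\sum_{F\subseteq G}\angle(F)\,\angle(G-F)\,\angle\big((G-F)^\circ\big)\,\angle\big(N_\Omega(G)\big), \tag{2}$$

*summed over nested nonempty faces of $\Omega$. The terms with $F=G$ count the zeros of $f_\Omega$, and their sum is one.*

**Proof** Write $x=z+y$ with $z=\pi_\Omega(x)$. There is a unique pair $F\subseteq G$ such that $z$ and $y$ lie in the relative interiors of $F$ and $N_\Omega(G)$. The critical cone is then $K=G-F$. It spans $\operatorname{lin}G$, and its polar spans $F^\perp$.

Let $\Pi$ be the projection onto $\operatorname{lin}G$. The conditions $r\in\operatorname{lin}G$ and $M^Tr\in F^\perp$ almost surely determine one point. Its part $z$ minimizes $\|\Pi f(z)\|$ on $\operatorname{lin}F$, and $r=\Pi f(z)$, $y=r-f(z)$. It remains to test membership of the four vectors $z$, $-r$, $-M^Tr$, $y$ in the four cones of (2).

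Multiplying $M$ on the right by an orthogonal transformation of $\operatorname{lin}F$, or of $F^\perp$, rotates only $z$, or only $M^Tr$. Multiplying $(M,q)$ on the left by one of $\operatorname{lin}G$, or of $G^\perp$, rotates only $r$, or only $y$. These operations preserve the law of the data. Each vector is almost surely nonzero unless its cone is a subspace, in which case its test is automatic. Thus the four tests are independent, with the stated probabilities.

Almost surely $r=0$ exactly when $F=G$. The corresponding terms are the Gaussian measures of the cells $F+N_\Omega(F)$, which tile $\mathbb R^n$. □

## 3 Uniform Estimates for Gaussian Data

From now on $\Omega=\mathbb R^n_+$ and all entries of the data are independent. Those of $q$ are $N(0,1)$ and those of $M$ are $N(0,1/n)$. Rescaling $M$ only rescales the positive components of Gauss–Newton points, so this normalization loses nothing. We assume $n$ is large.

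Put $A=[M,-I]$ and represent $x$ by $X=(x_+,x_-)\in\mathbb R^{2n}$, so that $f_+(x)=AX+q$. Define

$$\Theta(X)=\tfrac12\|AX+q\|^2,\qquad g=A^T(AX+q).$$

We call the indices $j\in[2n]$ *columns* and the numbers $g_j$ *multipliers*. The first $n$ columns form one *type* and the last $n$ form the other. The *partner* of $j$ is $\bar j=j\pm n$. A set $S$ of columns is *complementary* if it contains no pair $\{j,\bar j\}$. Condition (1) now says that $g_j=0$ when $X_j>0$, and that $g_j\ge0$ when $X_j=X_{\bar j}=0$.

For complementary $S$, let $X[S]$ minimize $\Theta$ over the nonnegative vectors supported in $S$. This minimizer is almost surely unique. Let $V[S]$ and $g[S]$ be its value and multipliers, and put

$$y[S]=X[S]+g[S]_-.$$

We have $g_j[S]\ge0$ for $j\in S$, and $g_j[S]X_j[S]=0$ for all $j$.

**Lemma 3.1** *There are absolute constants $\kappa,b>0$ such that the following hold with probability at least $1-e^{-cn}$.*

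1. *$\|A\|\le4$, $\|q\|\le2\sqrt n$, and $\|f_+(x)\|^2\ge(n+\|x_+\|^2)/400$ for all $x$.*
2. *For every complementary $S$, the vector $X[S]$ has norm at most $C\sqrt n$ and at most $(1-2\kappa)n$ nonzero entries. At most $(1-\kappa)n$ columns satisfy $|g_j[S]|\le b$.*
3. *$\|A\Delta\|\ge c\|\Delta\|$ whenever $\Delta$ has at most $(1-\kappa/2)n$ nonzero entries.*

**Proof** 1. The norm bounds are standard. Let $G=[\sqrt n M,q]$. We use the following form of Gordon's comparison theorem [8, 16]. If $(v,w)$ ranges over a compact set with $\|v\|=1$, then

$$\mathbb P\big(\min\|Gv-w\|<\delta\big)\le2\,\mathbb P\big(\min(\|\eta-w\|+\langle\zeta,v\rangle)<\delta\big),$$

where $\eta\in\mathbb R^n$ and $\zeta\in\mathbb R^{n+1}$ are independent standard Gaussian vectors. Apply this to all $v,w\ge0$ with $\|v\|=1$ and $v_iw_i=0$ for $i\le n$, exhausting the range of $w$ by compact sets.

If $\mathcal P=\{i\le n:v_i>0\}$, then $\|\eta-w\|+\langle\zeta,v\rangle\ge a_1-a_2$, where $a_1,a_2\ge0$ are given by

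$$a_1^2=\|\eta_-\|^2+\|(\eta_{\mathcal P})_+\|^2,\qquad a_2^2=\|(\zeta_{\mathcal P})_-\|^2+(\zeta_{n+1})_-^2 .$$

For every $\mathcal P$,

$$a_1^2-a_2^2\ge\sum_{i\le n}\Big[(\eta_i)_-^2-\big((\zeta_i)_-^2-(\eta_i)_+^2\big)_+\Big]-\zeta_{n+1}^2 .$$

The summands are independent and subexponential, with mean $\frac14-\frac1{2\pi}>0.09$. Also $a_1+a_2\le\|\eta\|+\|\zeta_-\|$. So, except with exponentially small probability, $a_1^2-a_2^2\ge0.09n$ and $a_1+a_2\le1.75\sqrt n$, whence $a_1-a_2>\sqrt n/20$. Now take $(v,w)$ proportional to $((x_+/\sqrt n,1),x_-)$.

2. The norm bound follows from part 1 and $V[S]\le\Theta(0)$. The vector $X[S]$ is the unconstrained least-squares solution on its support.

For a fixed complementary support of size $n-k$, the least-squares residual $r$ satisfies $\|r\|^2\sim\chi^2_k$. By sign symmetry, the solution is positive with probability $2^{-(n-k)}$, independently of $\|r\|$. Hence the probability that some support with $k\le2\kappa n$ has a positive solution and $\|r\|^2\ge n/400$ is at most

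$$\sum_{k\le2\kappa n}\binom nk2^{k/2}e^{-n/1600}.$$

This is exponentially small for small $\kappa$. Together with part 1, it bounds the size of the support.

Next fix a support, with pattern $(\mathcal P,\mathcal L)$, and suppose $\|r\|^2\ge n/400$. Given $r$, the multipliers of the first type outside the support are independent $N(0,\|r\|^2/n)$ variables. Those of the second type form the vector $-r_{\mathcal L}$. Given $\|r\|$, it is distributed as $\|r\|\eta/\|\eta\|$ with $\eta$ standard Gaussian, and $\|\eta\|\le C\sqrt n$ except with probability $e^{-2n}$.

The probability that more than $\kappa n$ of these multipliers lie in $[-b,b]$ is thus at most $2^{n+1}(Cb)^{\kappa n/2}+e^{-2n}$. Choose $b$ small and sum over the $3^n$ supports.

3. Delete the rows that correspond to the chosen columns of $-I$. The chosen columns of $M$ then form a $d\times p$ matrix $M'$ with $d\ge p+\kappa n/2$. For a unit vector $u$ we have $\mathbb P(\|M'u\|\le2\epsilon)\le(C\epsilon)^d$. An $\epsilon/4$-net and a union bound over the at most $4^n$ choices of columns show that all such matrices have least singular value at least $\epsilon$, except with probability $C^n\epsilon^{\kappa n/2}$. Choose $\epsilon$ small. The entries of $\Delta$ of the second type are then bounded using $\|A\|\le4$. □

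We call the data *good* if these conclusions hold. For good data and every $S$, at least $\kappa n$ columns of each type satisfy $|g_j[S]|>b$.

**Lemma 3.2** *Let the data be good, and let $X=X[S]$, $g=g[S]$ and $Y=X[S']$. Define $e_j=(g_j)_-$ if $Y_j>0$, and $e_j=0$ otherwise. Then*

$$\|Y-X\|^2\le C\big(\|e\|^2+(V[S']-V[S])_+\big).$$

**Proof** Put $\Delta=Y-X$ and $H=\{j:|g_j|\le b\}$. Since $X_j=0$ whenever $g_j\ne0$,

$$V[S']-V[S]=\tfrac12\|A\Delta\|^2+\sum_jg_jY_j\ \ge\ \tfrac12\|A\Delta\|^2+b\|\Delta_{H^c}\|_1-2\|e\|\|\Delta\| .$$

As in [4], add to $H$ the $\lfloor\kappa n/2\rfloor$ largest entries of $\Delta_{H^c}$. The remaining entries have norm at most $C\|\Delta_{H^c}\|_1/\sqrt n$. Part 3 of Lemma 3.1 and the bound $\|\Delta\|_1\le Cn$ give

$$\|\Delta\|^2\le C\big(\|A\Delta\|^2+\|\Delta_{H^c}\|_1^2/n\big)\le C\big(\|A\Delta\|^2+\|\Delta_{H^c}\|_1\big).$$

Thus $c\|\Delta\|^2\le V[S']-V[S]+2\|e\|\|\Delta\|$, which implies the claim. □

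**Lemma 3.3** *For good data, complementary $S$, and any set $J$ of columns,*

$$V[S\setminus J]-V[S]\le C\|X_J[S]\|^2,\qquad \|X[S\setminus J]-X[S]\|\le C\|X_J[S]\|, \tag{3}$$

$$c\|y_J[S]\|\le\|g_J[S\setminus J]_-\|\le C\|y_J[S]\|. \tag{4}$$

**Proof** Setting the entries in $J$ to zero gives the first inequality. Lemma 3.2, with $e=0$, gives the second.

Now apply Lemma 3.2 with base set $S\setminus J$ and $S'=S$. Then $e$ is supported in $J$, so $\|X_J[S]\|\le C\|g_J[S\setminus J]_-\|$. By (3), the vectors $g[S]$ and $g[S\setminus J]$ differ by at most $C\|X_J[S]\|$. Since $\|y_J[S]\|^2=\|X_J[S]\|^2+\|g_J[S]_-\|^2$, we obtain (4). □

## 4 The Typical Number of Gauss–Newton Points

**Theorem 4.1** *There are absolute constants $c,\kappa>0$ with the following property. If $M$ and $q$ have independent standard Gaussian entries, then with probability $1-O(n^{-1/2})$:*

1. *$e^{cn}\le N\le n(5/4)^n$;*
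2. *every Gauss–Newton point is a strict local minimizer of $\theta$ with $\|f_+(x)\|\ge\sqrt n/20$;*
3. *every Gauss–Newton point lies in at least $2^{\kappa n}$ and fewer than $2^{n/2}$ orthants.*

Everything except the lower bound on $N$ follows from Corollary 2.3, Markov's inequality and Lemma 3.1. We now prove that bound.

### 4.1 A pinning algorithm

Fix a large constant $\lambda_0$ and set

$$\lambda_t=2^t\lambda_0,\qquad \tau_t=e^{-\lambda_t},\qquad m=\lfloor\tau_1^4n\rfloor .$$

Thus $\tau_{t+1}=\tau_t^2$. In Subsections 4.1–4.3 the constants $c$ and $C$ do not depend on $\lambda_0$, and $n$ is large depending on $\lambda_0$. For fixed $C$ and $\delta>0$, a large $\lambda_0$ ensures $C^{t+1}\lambda_t^C\le\tau_t^{-\delta}$ for all $t$. We use this repeatedly.

The first $m$ pairs of columns are the *seed pairs*. Independent fair coins select one column from each seed pair.

**Algorithm 1.** Let $B_0$ consist of all columns of the seed pairs. For $t=0,1,2,\dots$:

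1. Draw a complementary set $S_t$ disjoint from $B_t$, with probability proportional to $\exp(-V[S_t]/\tau_t^2)$. Write $X^t,g^t,y^t$ for $X[S_t],g[S_t],y[S_t]$.
2. Draw a standard Gaussian vector $\xi^t\in\mathbb R^{2n}$ and put $\tilde X^t=X^t+\tau_t\xi^t$. *Pin* each $j\in S_t$ with $\tilde X^t_j\ge\lambda_t\tau_t$. If $t=0$, also pin the columns selected by the coins.
3. Let $B_{t+1}$ be the set of partners of the columns just pinned.

At most one column of a pair is pinned at each stage, and $S_t\cap B_{t+1}=\emptyset$. Step 1 ranges over exponentially many sets, so the algorithm is only a device for the proof.

A pin holds a component of $x$ on one side of zero for the next stage, while the unpinned components are optimized more accurately. The danger is that later stages push many pinned components to zero. To exclude this, we show that the movement between stages cannot concentrate on a small set of columns.

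### 4.2 Small sets of columns

For a set $J$ of columns of one type, define

$$h(J)=|J|\log\frac{2en}{|J|},\qquad Q_t(J)=\sum_{s\le t}\frac{\|X^s_J\|^2}{\tau_s^2},$$

with $h(\emptyset)=0$. The function $h$ increases with $|J|$ and is at least $|J|$. The quantity $Q_t(J)$ measures how strongly the run depends on the columns in $J$. Let $\gamma[J]$ denote either

$$g[S_t\setminus J]\qquad\text{or, if } t\ge1,\qquad g[S_t\setminus J]-g[S_{t-1}\setminus J].$$

Statements about $\gamma$ apply to both choices.

**Lemma 4.2** *Let $L$ be a nonempty set of columns of one type, and let $R\ge0$. Let $\mathcal K\subseteq\mathbb R^L\setminus\{0\}$ be a Borel cone with standard Gaussian measure $\omega$. Then*

$$\mathbb P\big(\text{good data},\ Q_t(L)\le R,\ \gamma_L[L]\in\mathcal K\big)\le3^{(t+1)|L|}e^{CR}\sqrt\omega .$$

**Proof** Condition on the coins. At each stage, a column of $L$ is outside $S_s$, inside and unpinned, or inside and pinned. Fix one of these $3^{(t+1)|L|}$ histories, and let $\mathsf E$ be the event of the lemma intersected with that history.

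Define a *reference run* as follows. It draws its sets $S_s'$ as in Step 1, but also excludes $L$. It adds the noise of Step 2 to $X[S'_s]$. It pins columns outside $L$ by the usual rule, and takes the pins in $L$ from the fixed history.

This run depends on the data only through the restriction of $\Theta$ to $\{X_L=0\}$. Consider an orthogonal transformation of $\mathbb R^L$. If $L$ is of the first type, apply it to the corresponding columns of $M$. If $L$ is of the second type, apply it to the corresponding rows of $(M,q)$. In either case the law of the data and the restricted function are unchanged, while $g_L$ is rotated simultaneously at all points with $X_L=0$. In the reference run, therefore, $\gamma_L[L]$ has a rotation-invariant law. It lies in $\mathcal K$ with probability at most $\omega$.

Match an actual run $(S_s,\tilde X^s)_{s\le t}$ having the fixed history with the reference run $(S_s\setminus L,\tilde X^s)_{s\le t}$. This matching is injective and preserves the sets $B_s$. Let $\pi_s$ and $\pi_s'$ be the sampling probabilities in the two runs. The reference normalizing sum has fewer terms, so (3) gives

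$$\pi_s(S_s)\le\exp\big(C\|X^s_L\|^2/\tau_s^2\big)\,\pi'_s(S_s\setminus L). \tag{5}$$

Let $\varphi_s$ be the density of $\tau_s\xi^s$, and put $\hat X^s=X[S_s\setminus L]$. Then

$$\varphi_s(\tilde X^s-X^s)=e^{\|X^s-\hat X^s\|^2/2\tau_s^2}\,\varphi_s(\tilde X^s-\hat X^s)^{1/2}\,\varphi_s(\tilde X^s-2X^s+\hat X^s)^{1/2}.$$

By (3), the product of the exponential factors is at most $e^{CR}$ on $\mathsf E$. Apply the Cauchy–Schwarz inequality, integrating over the data and the run:

$$\mathbb P(\mathsf E)\le e^{CR}\Big(\int_{\mathsf E}\prod_{s\le t}\pi_s(S_s)\varphi_s(\tilde X^s-\hat X^s)\Big)^{1/2}\Big(\int\prod_{s\le t}\pi_s(S_s)\varphi_s(\tilde X^s-2X^s+\hat X^s)\Big)^{1/2}.$$

The second integral equals one, being the total mass of a run with differently centered noise. By (5), the first is at most $e^{CR}\omega$. Sum over the histories. □

Call a run *calm up to stage $t$* if the data are good and $\|X^{s+1}-X^s\|\le\tau_s\sqrt n$ for all $s<t$.

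**Proposition 4.3** *There is an absolute constant $C_1\ge1$ such that, for large $\lambda_0$, the following holds with probability $1-O(1/n)$. The data are good, and for every $t$ and every nonempty set $J$ of one type:*

1. *$\|\xi^t_J\|^2\le16(t+1)h(J)$, and $V[S_{t+1}]\le V[S_t]+3(t+1)n\tau_{t+1}^2$.*
2. *If $J\cap B_t=\emptyset$ and $\bar J$ is the set of partners of $J$, then*
$$V[S_t]\le V[(S_t\setminus\bar J)\cup J]+4(t+1)\tau_t^2h(J).$$
3. *If the run is calm up to stage $t$, then*
$$\|\gamma_J[J]\|^2\le C_1^{t+1}\big(Q_t(J)+h(J)\big)\,\|\gamma[J]\|^2/n .$$
4. *If the run is calm up to stage $t$, $X^t_J=0$ and $|J|\le\kappa n/8$, then*
$$\|g^t_J\|\ge|J|^{1/2}\exp\Big(-C_1\Big(t+1+\frac{Q_t(J)+h(J)}{|J|}\Big)\Big).$$

**Proof** Write $k=|J|$. There are at most $e^{h(J)}$ sets of one type with this size, and $\sum_{k=1}^n(k/2en)^k=O(1/n)$. It therefore suffices to bound each failure probability involving $J$ by $Ce^{-2h(J)-t}$.

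For part 1, use $\mathbb P(\chi_k^2>u)\le2^{k/2}e^{-u/4}$. Since $S_t$ is admissible at stage $t+1$, the second inequality fails with probability at most $3^ne^{-3(t+1)n}$.

For part 2, the map $S\mapsto(S\setminus\bar J)\cup J$ preserves admissibility and is at most $3^k$-to-one. Hence it lowers $V$ by more than $u\tau_t^2$ with probability at most $3^ke^{-u}$.

For parts 3 and 4 we compare $J$ with columns that the run has not used. On a calm run, the vector with entries $\sum_{s<t}|g_j^{s+1}-g_j^s|$ has norm at most $C\tau_0\sqrt n$. So all but $C\tau_0^2n$ of the columns with $|g_j^0|>b$ satisfy

$$|g_j^s|\ge b/2,\quad\text{and hence}\quad X^s_j=0,\qquad\text{for all }s\le t. \tag{6}$$

If also $Q_t(J)\le n$, then $\|g[S_s\setminus J]-g^s\|\le C\tau_0\sqrt n$ by (3). After discarding another $C\tau_0^2n$ columns, we then have

$$X_j[S_s\setminus J]=0\qquad\text{for the stages }s\in\{t-1,t\}\text{ occurring in }\gamma. \tag{7}$$

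When $k\le\kappa n/8$, at least $\kappa n/2$ such columns lie outside $J$ and have the type of $J$. We shall also use the Chernoff bound, for independent variables and $k\le\ell$,

$$\mathbb P(\chi^2_\ell\le\epsilon^2\chi^2_k)\le\mathbb E\exp\big(\chi_k^2/4-\chi_\ell^2/4\epsilon^2\big)\le(2\epsilon)^\ell . \tag{8}$$

To prove part 3, fix an integer $\ell\ge h(J)$ and a number $\Lambda\ge2$. Consider the event that the run is calm up to stage $t$, that $Q_t(J)\le\ell$, and that

$$\|\gamma_J[J]\|^2>\Lambda^2\,\frac{4\ell}{\kappa n}\,\|\gamma[J]\|^2 .$$

The event is empty if $\ell>\kappa n/8$. Otherwise, on this event at least $\kappa n/4$ of the columns found above also satisfy $\gamma_j[J]^2\le4\|\gamma[J]\|^2/(\kappa n)$.

Choose independently a uniformly random set $L'$ of $\ell$ columns outside $J$ and of the same type. It consists of these columns with probability at least $(\kappa/8)^\ell$. In that case, for $L=J\cup L'$, (6) and (7) give $Q_t(L)=Q_t(J)$ and $\gamma[L]=\gamma[J]$. Moreover $\|\gamma_{L'}[L]\|<\|\gamma_J[L]\|/\Lambda$. By Lemma 4.2 and (8), the event has probability at most

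$$(8/\kappa)^\ell\,9^{(t+1)\ell}e^{C\ell}(2/\Lambda)^{\ell/2}.$$

This is at most $e^{-2\ell-t}$ for $\Lambda=C^{t+1}$ with $C$ large. Sum over $\ell$, and then take $\ell=\lceil Q_t(J)+h(J)\rceil$.

To prove part 4, choose $L'$ with $k$ columns and require only (6). If $X^t_J=0$, then $g[S_t\setminus L]=g^t$ and $\|g^t_{L'}\|\ge b\sqrt k/2$. Lemma 4.2 and (8) now give

$$\mathbb P\big(\text{calm up to }t,\ X^t_J=0,\ Q_t(J)\le R,\ \|g_J^t\|\le\epsilon\sqrt k\big)\le C^{(t+1)k}e^{CR}\epsilon^{k/2}. \tag{9}$$

Take $R=\ell$ and $\epsilon=\exp(-C'(t+1+\ell/k))$ with $C'$ large. The bound is then at most $e^{-2\ell-t}$, and we finish as before. □

### 4.3 Convergence of the algorithm

This subsection is deterministic. Assume the conclusions of Proposition 4.3, and put $\beta=1/(12C_1)$ and $\alpha=\beta/2$. We shall prove by induction that

$$\|X^{s+1}-X^s\|^2\le\tau_s^{2+\alpha}n . \tag{10}$$

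If (10) holds for $s<t$, the run is calm up to stage $t$.

Call $j$ *quiet at stage $t$* if $j\notin B_t$, its partner is not pinned at stage $t$, and either $j$ is not pinned at stage $t$ or $X_j^t=0$. The next lemma shows that a set of quiet columns was also small at every earlier stage.

**Lemma 4.4** *Suppose (10) holds for $s<t$. If $J$ is a set of columns of one type, all quiet at stage $t$, then*

$$\|y^t_J\|^2\le C\lambda_t^2\tau_t^2h(J),\qquad\text{and}\qquad \|y_J^s\|^2\le2^{-s}\tau_s^2h(J)\quad\text{for all }s<t .$$

**Proof** By the pinning rule and Proposition 4.3(1), both $\|X^t_J\|^2$ and $\|X^t_{\bar J}\|^2$ are at most $C\lambda_t^2\tau_t^2h(J)$. Modify $X^t$ by setting its entries in $\bar J$ to zero and adding $(g_J^t)_-/\|A\|^2$ to its entries in $J$. This changes $\Theta$ by at most

$$-\frac{\|(g^t_J)_-\|^2}{2\|A\|^2}+\frac{\|A\|^2}2\|X^t_{\bar J}\|^2 .$$

Proposition 4.3(2) now bounds $\|(g_J^t)_-\|$ and proves the first assertion.

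For the second, put $v_s=2^s\|y_J^s\|^2/\tau_s^2$. We claim that, for $s<t$,

$$v_s=\max_{s'\le s}v_{s'}>h(J)\quad\Longrightarrow\quad v_{s+1}>\tau_s^{-\alpha/2}v_s . \tag{11}$$

Suppose the premise holds and the conclusion fails. Then

$$Q_{s+1}(J)+h(J)\le4\tau_s^{-\alpha/2}v_s,\qquad \|y_J^{s+1}\|^2\le\tau_s\|y_J^s\|^2 .$$

Let $\gamma=g[S_{s+1}\setminus J]-g[S_s\setminus J]$. By (4), $\|\gamma_J\|\ge c\|y_J^s\|$. Also

$$\|y_J^s\|\le2\|y^{s+1}-y^s\|\le C\|X^{s+1}-X^s\|,$$

so (3) and (10) give $\|\gamma\|^2\le C\tau_s^{2+\alpha}n$. Proposition 4.3(3), applied at stage $s+1$, yields

$$\|y_J^s\|^2\le C^{s+2}\tau_s^{\alpha/2}\|y_J^s\|^2 .$$

This is impossible for large $\lambda_0$, which proves (11).

If some $v_s$ with $s<t$ exceeds $h(J)$, apply (11) repeatedly, starting from the first such $s$. We obtain $v_t>\tau_{t-1}^{-\alpha/2}h(J)$. This contradicts the bound $v_t\le C2^t\lambda_t^2h(J)$ from the first assertion. □

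Call a pin on $j$ at stage $t$ *firm* if $y_j^t+\tau_t|\xi^t_j|\ge\lambda_t\tau_t$. All pins are firm, except possibly those placed by the coins. A pin at stage $t-1$ is *lost* at stage $t$ if its column is not pinned again.

**Proposition 4.5** *Inequality (10) holds for every $s$. At each stage $t\ge1$, fewer than $\tau_t^5n$ firm pins of each type are lost. The sequence $X^t$ is eventually constant, and its limit $Y$ represents a Gauss–Newton point. A column that is pinned at every stage is positive in $Y$.*

**Proof** Assume (10) for $s<t$. Every set $J$ below consists of columns of one type.

*Lost pins.* Let $t\ge1$, and let $J$ consist of the columns whose firm pins are lost at stage $t$. These columns are quiet at stage $t$. Firmness, Lemma 4.4 and Proposition 4.3(1) give

$$\lambda_{t-1}|J|^{1/2}\le\|y_J^{t-1}\|/\tau_{t-1}+\|\xi_J^{t-1}\|\le5\,(t\,h(J))^{1/2}.$$

If $|J|\ge\tau_t^5n$, then $h(J)\le12\lambda_{t-1}|J|$, and so $\lambda_{t-1}\le300t$. This is false for large $\lambda_0$.

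Next we bound the negative multipliers of the columns allowed at stage $t+1$. There are two cases.

*Columns already allowed.* Let $J$ consist of the $j\notin B_t\cup B_{t+1}$ with $g_j^t<0$. These columns have $X_j^t=0$ and are quiet at stage $t$.

Suppose $|J|\ge\tau_t^\beta n$, and take $J'\subseteq J$ of size $k=\lceil\tau_t^\beta n\rceil\le\kappa n/8$. Then $h(J')\le2\beta\lambda_tk$, and Lemma 4.4 gives $Q_t(J')\le2h(J')$. Proposition 4.3(4) and Lemma 4.4 imply

$$e^{-C_1(t+1)}\tau_t^{1/2}\le\|g^t_{J'}\|/\sqrt k\le C\lambda_t^{3/2}\tau_t,$$

a contradiction. Thus $|J|<\tau_t^\beta n$, and Lemma 4.4 gives $\|g_J^t\|^2\le C\lambda_t^3\tau_t^{2+\beta}n$.

*Columns newly allowed.* Let $J$ consist of the $j\in B_t\setminus B_{t+1}$. Each is the partner of a column whose firm pin is lost at stage $t$, or belongs to a seed pair with $t\le1$. Hence $|J|\le2\tau_t^4n$. Also $X_J^t=0$.

If $j\in J$ has ever been positive, let $s<t$ be the last stage at which it was. Then $j$ is quiet at stage $s$ if it was not pinned there, and quiet at stage $s+1$ if it was. In either case it is zero after that quiet stage, up to stage $t$. Grouping the columns by this stage and applying Lemma 4.4 gives

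$$Q_t(J)\le C\sum_{s\le t}\lambda_s^2h(J)\le C\lambda_t^2h(J).$$

Apply Proposition 4.3(3) with $\gamma[J]=g^t$, whose squared norm is at most $Cn$. We obtain

$$\|g_J^t\|^2\le C^{t+1}\lambda_t^2h(J)\le\tau_t^3n .$$

Combining the two cases and the two types,

$$\sum_{j\notin B_{t+1}}(g^t_j)_-^2\le C\lambda_t^3\tau_t^{2+\beta}n . \tag{12}$$

Since $X^{t+1}$ vanishes on $B_{t+1}$, Lemma 3.2 and Proposition 4.3(1) give

$$\|X^{t+1}-X^t\|^2\le C\big(\lambda_t^3\tau_t^{2+\beta}+(t+1)\tau_t^4\big)n\le\tau_t^{2+\alpha}n .$$

This completes the induction.

The sequence $X^t$ is Cauchy and takes finitely many values, so it is eventually equal to some $Y$. For large $t$, Proposition 4.3(1) gives $|\xi_j^t|<\lambda_t$ for all $j$. From then on, only columns that are positive in $Y$ are pinned.

In particular, if $Y_j=Y_{\bar j}=0$, then $j\notin B_{t+1}$ for all large $t$. Letting $t\to\infty$ in (12) shows that the multiplier of $j$ at $Y$ is nonnegative. The multipliers vanish on the support of $Y$, so (1) holds. □

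### 4.4 Proof of the lower bound

Let $W$ be the set of seed pairs in which both multipliers at stage 0 are nonpositive. It is determined by the data and $S_0$, which are independent of the coins.

Stage 0 uses no seed column. Changing the sign of the column of $M$, or of the row of $(M,q)$, belonging to a seed pair therefore changes the sign of just one seed multiplier and does not affect the sampling. Hence $|W|$ stochastically dominates a binomial variable with parameters $m$ and $1/4$. So $|W|\ge m/5$ with probability $1-e^{-cm}$.

Apply (9) with $t=0$, $R=0$, $\epsilon=\lambda_0\tau_0$ and $k=\lceil m/400\rceil$, and sum over the at most $2^{m+1}$ sets of $k$ seed columns of one type. For large $\lambda_0$, it follows that with probability $1-O(1/n)$ at most $m/200$ seed columns have $|g_j^0|\le\lambda_0\tau_0$. In all other pairs of $W$, the pin placed by the coin is firm.

By Proposition 4.5, the total number of firm pins ever lost is at most

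$$2\sum_{t\ge1}\tau_t^5n\le m/200 .$$

Consequently, with probability $1-O(1/n)$, we have $|W|\ge m/5$ and some Gauss–Newton point is positive in the selected column of all but $m/100$ pairs of $W$.

Now condition on the data and $S_0$, with $|W|\ge m/5$. A given Gauss–Newton point is positive in at most one column of each pair. By Hoeffding's inequality, it agrees with the coins to this extent with probability at most

$$e^{-2(0.45)^2|W|}\le e^{-0.08m}.$$

A union bound over the Gauss–Newton points gives

$$\mathbb P\big(N\le e^{m/20}\big)\le O(1/n)+e^{-0.03m}.$$

Since $m=\lfloor\tau_1^4n\rfloor$ and $\tau_1$ is an absolute constant, Theorem 4.1 follows. □

### 4.5 Examples

For $n=1$, Theorem 2.2 can be checked by hand. The functions $z+1$ and $z-1$ each have one Gauss–Newton point, which is a solution. The function $-z+1$ has two, both solutions. The function $-z-1$ has the single Gauss–Newton point $x=0$, which is not a solution. The four problems thus have five Gauss–Newton points, four of which are solutions.

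Next let $\Omega\subset\mathbb R^3$ be a pointed three-dimensional cone with $p$ facets, such as a polyhedral approximation of a friction cone. In (2), each of the $2p$ incident pairs of an edge and a facet contributes $1/16$. The terms with $F=G$ contribute one in total.

There are five other combinations of dimensions, and each contributes at most $1/4$. To see this, note that a cone which is not a subspace has angle at most $1/2$. Also, the angles of the facets of $\Omega$, and those of $\Omega^\circ$, sum to at most one, since a convex spherical polygon has perimeter at most $2\pi$. Hence, for Gaussian data,

$$1+\frac p8\ \le\ \mathbb EN\ \le\ \frac94+\frac p8 .$$

Refining the approximation leaves the mean number of solutions at one, while the mean number of Gauss–Newton points that are not solutions grows without bound.

## References

[1] L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira, Local optima of the Sherrington–Kirkpatrick Hamiltonian, *Journal of Mathematical Physics* 60 (2019) 043301.

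[2] I. Adler and N. Megiddo, A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *Journal of the ACM* 32 (1985) 871–895.

[3] D. Amelunxen and M. Lotz, Intrinsic volumes of polyhedral cones: A combinatorial perspective, *Discrete & Computational Geometry* 58 (2017) 371–409.

[4] E. J. Candès, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, *Communications on Pure and Applied Mathematics* 59 (2006) 1207–1223.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, Preserving statistical validity in adaptive data analysis, in: *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) 117–126.

[6] C. Dwork and A. Roth, The algorithmic foundations of differential privacy, *Foundations and Trends in Theoretical Computer Science* 9 (2014) 211–407.

[7] M. C. Ferris and D. Ralph, Projected gradient methods for nonlinear complementarity problems via normal maps, in: D.-Z. Du, L. Qi and R. S. Womersley eds., *Recent Advances in Nonsmooth Optimization* (World Scientific, 1995) 57–86.

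[8] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317 (Springer, 1988) 84–106.

[9] J. H. Kim and J. R. Roche, Covering cubes by random half cubes, with applications to binary neural networks, *Journal of Computer and System Sciences* 56 (1998) 223–252.

[10] B. McKenna and Q. Wu, A simple approach to the complexity of mean field Ising spin glasses, arXiv:2611.08374 (2026).

[11] F. McSherry and K. Talwar, Mechanism design via differential privacy, in: *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science* (2007) 94–103.

[12] D. Minzer, A. Sah and M. Sawhney, On perfectly friendly bisections of random graphs, *Annals of Probability* 52 (2024).

[13] S. M. Robinson, Normal maps induced by linear transformations, *Mathematics of Operations Research* 17 (1992) 691–714.

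[14] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Generalized Lotka–Volterra equations with random, nonreciprocal interactions: The typical number of equilibria, *Physical Review Letters* 130 (2023) 257401.

[15] E. Subag, The complexity of spherical $p$-spin models: A second moment approach, *Annals of Probability* 45 (2017) 3385–3450.

[16] C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, in: *Proceedings of the 28th Conference on Learning Theory* (2015) 1683–1709.

[17] M. J. Todd, Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Mathematical Programming* 35 (1986) 173–192.

[18] J. G. Wendel, A problem in geometric probability, *Mathematica Scandinavica* 11 (1962) 109–111.

[19] L. Xiao, W. Zhang and J. Zhong, A safeguarded projected-gradient framework for complementarity constrained least squares problems, arXiv:2607.20786 (2026).
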